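# Optimal Pairing and the Exact Price of Independence in Double Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Double Thompson Sampling (D-TS) compares the winners of two independent posterior samples. We determine how well this rule can learn an arbitrary structured class of preferences, and show that its independence costs a polynomial factor in regret. We consider any finite class that satisfies strong stochastic transitivity and the stochastic triangle inequality, with menus of arms that may change in every round. Our algorithm, D-TS($m$), draws $m$ Thompson samples, pairs them by a maximum-weight matching, and compares a random pair. Each displayed arm is an exact Thompson sample, and $m=2$ is the independent rule.

Suppose that on every fixed menu some procedure finds an $\varepsilon$-optimal arm with $\Lambda\varepsilon^{-p}$ comparisons, where $p\ge2$. For every prior of entropy at most $H$, the Bayesian regret of D-TS($m$) is
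$$\tilde O\Big((\Lambda H)^{1/p}\,T^{1-1/p}+(\Lambda^2H/m)^{1/q}\,T^{1-1/q}\Big),\qquad q=\max\{3,\,2p-2\},$$
and the exponents of $T$ and $m$ are tight. Hence one algorithm attains the optimal regret exponent $\beta\ge1/2$ of every such class. For independent samples, the worst-case exponent is exactly $\max\{2/3,\,(3\beta-1)/(2\beta)\}$. A modified update gives the same upper bound for every fixed model, without a prior.

## 1 Introduction

In the dueling bandit problem [2], a learner displays two arms and observes a noisy comparison between them. Wu and Liu [1] brought Thompson Sampling (TS) [3] to this problem by selecting each arm with its own posterior sample. Their double sampling structure is now used well beyond the unstructured model for which it was analyzed. Variants appear in preference-based reinforcement learning [4], in the collection of feedback for language models [5], and in test-time search [6]. In these applications the arms share parameters, and the available arms often change from round to round.

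The theory has advanced one model class at a time [1, 4, 7]. This leaves a basic question open: *does double sampling learn every class as fast as the class can be learned?* There are two reasons for doubt. TS never displays an arm that is known to be suboptimal, however informative that arm is. Moreover, the information in a comparison belongs to the pair, and two independent samples may seldom form an informative pair.

We show that, for transitive preferences with changing menus, only the second obstacle affects the regret exponent. Regret depends on the two marginal distributions of the displayed arms, whereas information depends on their joint distribution. We can therefore keep both marginals as TS prescribes and choose the pairing at no immediate cost.

First, we prove that a good pairing always exists. Any procedure that identifies a good arm on fixed menus, even one that ignores regret, forces many pairs of Thompson samples to be informative. Our algorithm finds such pairs without knowing the procedure.

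Second, we measure how rare these pairs can be. This gives the exact loss from independence, and the number of samples needed to remove it.

The main contributions are as follows.

- **Optimality for every class.** If regret $C_0T^\beta$ is achievable on each fixed menu, with $1/2\le\beta<1$, then D-TS($m$) with $m\ge T$ has Bayesian regret $\tilde O(C_0H^{1-\beta}T^\beta)$ on changing menus. It needs no knowledge of $C_0$ or $\beta$ (Theorem 1 and Corollary 1).
- **The exact price of independence.** We give upper and lower bounds with matching exponents for every pool size $m$. In particular, independent D-TS has regret $\tilde O(T^{2/3})$ on every class that is learnable at rate $\sqrt T$, and this is tight (Theorems 1 and 2).
- **From identification to regret.** A prior-free variant turns any polynomial bound for finding a good arm on fixed menus into a worst-case regret bound on adversarial menus (Theorem 3).

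## 2 Related Work

Wu and Liu [1] prove logarithmic regret for unstructured Copeland dueling bandits, using independent Beta posteriors together with confidence bounds. They ask when "pure" D-TS, which omits the confidence bounds, has a guarantee. Komiyama et al. [8] find the optimal asymptotic constant for the same model.

For structured models, Li et al. [7] obtain $\tilde O(d\sqrt T)$ regret for linear Bradley–Terry preferences, and independence of the two arms is essential to their proof. Their algorithm builds on the feel-good update of Zhang [18], as does our Section 4.3. Selecting the two arms jointly is common outside TS. Saha and Krishnamurthy [9] do so for general classes with $K$ arms, Di et al. [10] for linear classes, and Ben Yahmed et al. [11] under an eluder-type condition. Each of these bounds depends on a sufficient condition for learning. Our hypothesis is also necessary for the corresponding regret rate.

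General guarantees for interactive learning come from the information ratio [12, 13, 14] and the decision-estimation coefficient [15, 16]. The algorithms with class-wise optimality guarantees in this line optimize over all action distributions, and regret and identification are governed by different coefficients [16]. As in our results, the upper bounds carry an entropy factor. TS itself can be far worse than these algorithms when an informative action is never optimal [13]. Deleting such actions can make a problem harder for every algorithm [17], and our argument uses this fact.

We borrow the entropy argument from [12, 14], the style of change of measure in Lemma 1 from [15, 16], and the deletion method in Lemma 3 from combinatorics [20]. To our knowledge, neither class-wise optimality with Thompson marginals nor the exponent of independent sampling was known for dueling bandits.

## 3 System Model

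Let $\mathcal Z$ be a finite set of arms. Let $\mathcal A$ be a family of nonempty subsets of $\mathcal Z$, called *menus*, that is closed under taking nonempty subsets. For example, an arm can be a prompt–response pair, and a menu any set of responses to one prompt. No bound below depends on $|\mathcal Z|$.

The learner knows a finite class $\Theta$ of models. Under model $\theta$, arm $a$ is preferred to arm $b$ with probability $\frac12+\Delta_\theta(a,b)$, where $\Delta_\theta(a,b)=-\Delta_\theta(b,a)$. We adopt the two conditions of Yue et al. [2], strong stochastic transitivity and the stochastic triangle inequality.

**Assumption 1.** If $\Delta_\theta(a,b)\ge0$ and $\Delta_\theta(b,z)\ge0$, then
$$\max\{\Delta_\theta(a,b),\Delta_\theta(b,z)\}\le\Delta_\theta(a,z)\le\Delta_\theta(a,b)+\Delta_\theta(b,z).$$

This covers the Bradley–Terry and Thurstone models with arbitrary utilities, as well as rankings observed through random flips.

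Under Assumption 1, every menu has a *winner* $x_\theta$ that no arm of the menu beats. Ties are broken by index. The *gap* of arm $a$ is $g_\theta(a)=\Delta_\theta(x_\theta,a)\in[0,\frac12]$, where the menu is left implicit. For all $a,b$ in the menu,
$$g_\theta(b)-2g_\theta(a)\ \le\ \Delta_\theta(a,b)\ \le\ g_\theta(b).\tag{1}$$
If $\Delta_\theta(a,b)\ge0$, this follows from Assumption 1 applied to $x_\theta,a,b$. Otherwise, applying it to $x_\theta,b,a$ gives $g_\theta(b)\le g_\theta(a)$ and $\Delta_\theta(a,b)\ge-g_\theta(a)$, which again imply (1).

In round $t$, a menu $A_t\in\mathcal A$ is chosen as an arbitrary, possibly randomized, function of the history. The learner displays $a_t,b_t\in A_t$ and observes the outcome $Y_t$. The regret under $\theta$ is
$$R_\theta(T)=\mathbb E\sum_{t=1}^T\frac{g_\theta(a_t)+g_\theta(b_t)}2.$$
The Bayesian regret $R(T)$ is its average over a prior on $\Theta$. We let $H\ge1$ be an upper bound on the entropy of this prior.

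Our benchmark is identification on a fixed menu. Let $n(\varepsilon)$ be the least $n\ge1$ with the following property. For every menu there is a procedure that makes $n$ adaptive comparisons within the menu and, for every $\theta$, outputs an arm of gap less than $\varepsilon$ with probability at least $3/4$. The procedure may be tailored to the class and to the menu.

**Assumption 2.** There are $\Lambda\ge1$ and $p\ge2$ such that $n(\varepsilon)\le\Lambda\varepsilon^{-p}$ for all $\varepsilon\in(0,\frac12]$.

Throughout, $T\ge3$, $L=\log(\Lambda T)$, and $q=\max\{3,2p-2\}$. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line.

## 4 Matched Double Thompson Sampling

### 4.1 D-TS($m$) Algorithm

A *belief* $\nu$ is a distribution on $\Theta$. To measure how much the models disagree about a comparison, define
$$\phi_\theta(a,b)=\Big(\sqrt{\tfrac12+\Delta_\theta(a,b)},\ \sqrt{\tfrac12-\Delta_\theta(a,b)}\Big),$$
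$$I_\nu(a,b)=\mathbb E_\nu\|\phi_\theta-\mathbb E_\nu\phi_\theta\|^2=1-\|\mathbb E_\nu\phi_\theta\|^2.$$

**Algorithm 1: D-TS($m$), for even $m\ge2$.** Let $\nu_1$ be the prior. In round $t$:

1. Draw $\theta_1,\dots,\theta_m$ independently from $\nu_t$, and let $x_i$ be the winner of $\theta_i$ in $A_t$.
2. Find a maximum-weight perfect matching of $\{1,\dots,m\}$, where $\{i,j\}$ has weight $I_{\nu_t}(x_i,x_j)$.
3. Choose $i$ uniformly, let $j$ be its partner, and compare $(a_t,b_t)=(x_i,x_j)$.
4. Obtain $\nu_{t+1}$ by Bayes' rule.

For $m=2$ there is only one matching, so the algorithm compares two independent Thompson samples. This is the pure D-TS of [1], run with a prior on $\Theta$ and with ties resolved in favor of the sampled winner. Indeed, by (1), the winner of the second sample is a strongest opponent of any first arm under that sample.

### 4.2 Regret Analysis

We first introduce notation for a fixed menu and belief $\nu$.

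**Thompson distribution.** Let $\mu_\nu$ be the law of $x_\theta$ under $\nu$, and let $S(\nu)$ be its support. The regret of a Thompson sample is $r(\nu)=\mathbb E\,g_\theta(a)$, where $\theta\sim\nu$ and $a\sim\mu_\nu$ are independent.

**Information.** For a measure $\pi$ on pairs of arms, write $\langle\pi,I_\nu\rangle=\sum_{a,b}\pi(a,b)I_\nu(a,b)$. Let $\mathcal I_m(\nu)$ be this quantity when $\pi$ is the law of the pair selected by D-TS($m$). Let $\eta(\nu)=\mathcal I_2(\nu)$.

In Step 3, each of $i$ and $j$ is uniform given the samples. Thus, however the matching is chosen, the law $\pi$ of the displayed pair is symmetric, and
$$\text{both marginals of }\pi\text{ equal }\mu_\nu,\qquad \pi\le(m-1)\,\mu_\nu\otimes\mu_\nu.\tag{2}$$
The inequality holds because $\pi(a,b)\le\frac1m\sum_{i\ne j}\mathbb P(x_i=a,\,x_j=b)$.

#### 4.2.1 A Regret Bound for Every Class

**Theorem 1.** *Under Assumptions 1 and 2, for every prior and every rule for choosing menus, D-TS($m$) satisfies*
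$$R(T)\le1+CL^3\,T\left[\Big(\frac{\Lambda H}{T}\Big)^{1/p}+\Big(\frac{\Lambda^2H}{mT}\Big)^{1/q}\right].\tag{3}$$

The proof uses four lemmas. The first relates identification to information. Call $\nu$ *$w$-contested* if $\nu\{\theta:g_\theta(a)\ge w\}\ge1/2$ for every $a\in S(\nu)$. Call it *strongly $w$-contested* if this holds with $3/4$ in place of $1/2$.

**Lemma 1.** *If $\nu$ is $w$-contested, then some $a,b\in S(\nu)$ satisfy $I_\nu(a,b)\ge w^p/(1024\Lambda)$.*

The reason is that $S(\nu)$ is itself a menu, so identification must be possible on it. The proof is in Appendix B.1.

A general belief need not be contested, since one arm may be nearly optimal under every model. The next lemma extracts a contested part that accounts for the regret of TS.

**Lemma 2.** *Let $r=r(\nu)>0$ and $\ell\ge\log_2(10/r)$. At least one of the following holds:*

*(a) $\eta(\nu)\ge(r/(64\ell))^2$;*

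*(b) there are $B\subseteq\Theta$ and $w\in(0,\frac12]$ such that $\nu(B)\,w\ge r/(64\ell)$ and $\nu(\cdot\mid B)$ is strongly $w$-contested.*

The proof, in Appendix B.2, uses the fact that two independent Thompson samples tie on average.

Lemma 1 provides only one informative pair, and its arms may have negligible probability of being sampled. We next show that a small pool already contains many disjoint informative pairs, unless a random pair is informative on average.

**Lemma 3.** *Let $\nu$ be strongly $w$-contested, and let $W\ge\max\{w,r(\nu)\}$. Put $J=w^p/(1024\Lambda)$ and $u=W^2/J$. There is a symmetric distribution $\pi$ with both marginals $\mu_\nu$ such that*
$$\pi\le Cu\log u\cdot\mu_\nu\otimes\mu_\nu,\qquad\langle\pi,I_\nu\rangle\ge cJ/\log u.$$

The proof, in Appendix B.3, applies Lemma 1 to the empirical distribution of the pool. The last lemma, proved in Appendix B.4, shows that the matching competes with every pairing of bounded density.

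**Lemma 4.** *Let $\pi$ be a symmetric nonnegative measure whose marginals are at most $\mu_\nu$. If $\pi\le(m-1)\mu_\nu\otimes\mu_\nu$, then $\mathcal I_m(\nu)\ge\langle\pi,I_\nu\rangle/8$.*

In Appendix B.5, we combine these lemmas to show that every menu and belief satisfy
$$r(\nu)\le\psi(\mathcal I_m(\nu)),\qquad\psi(z)=\frac1T+CL^3\Big[(\Lambda z)^{1/p}+(\Lambda^2z/m)^{1/q}\Big],\tag{4}$$
where we may take $C\ge1$.

*Proof of Theorem 1.* Given the history and the menu, the true model has law $\nu_t$ and is independent of the displayed pair. By (2), the expected regret of the round is $r(\nu_t)$. By Lemma 5(c) in Appendix A and the chain rule for mutual information, $\mathbb E\sum_t\mathcal I_m(\nu_t)\le H$. Since $\psi$ is concave and increasing, (4) gives $R(T)\le T\psi(H/T)$. ∎

**Corollary 1.** *Let Assumption 1 hold, and let $C_0\ge1$ and $\beta\in[\frac12,1)$. Suppose that for every fixed menu and horizon $n$, some algorithm has regret at most $C_0n^\beta$ under all $\theta$. Then D-TS($m$) with $m\ge T$ has $R(T)=\tilde O(C_0H^{1-\beta}T^\beta)$ on changing menus.*

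*Proof.* Put $p=1/(1-\beta)$. Run the given algorithm for $n=\lceil(4C_0/\varepsilon)^p\rceil$ rounds, and output one of the $2n$ displayed arms uniformly at random. Its expected gap is at most $\varepsilon/4$. By Markov's inequality, Assumption 2 holds with $\Lambda=2(4C_0)^p$.

If $\Lambda H\ge T$, the claim is trivial. Otherwise the first term in the bracket of (3) dominates, because $\Lambda^2H/(mT)\le(\Lambda H/T)^2$ and $q\le2p$. ∎

#### 4.2.2 The Price of Independence

The second term of (3) is unavoidable, even for a matching rule that plans ahead.

**Theorem 2.** *Fix $p\ge2$ and $q'\in\{3,2p-2\}$. For all sufficiently large $T$ and all $2\le m\le T$, there are a class satisfying Assumptions 1 and 2 with $\Lambda\le C\log^2T$, a prior with $H\le C\log T$, and i.i.d. menus with the following property. Every algorithm whose pair satisfies (2) for the posterior in each round has*
$$R(T)\ge\frac{c\,T}{(mT)^{1/q'}\log T}.$$
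*For $q'=2p-2$, the menu can be taken to be the same in all rounds.*

The proof is in Appendix C. The two exponents have different causes.

- **Rare challengers.** Suppose the leading arm is wrong with probability $\alpha$, and this can be detected efficiently only by comparing two challengers. Independent samples pay regret at rate $\alpha$ and make such a comparison at rate $\alpha^2$. The comparison reveals something with probability $\alpha$, which gives the exponent $3$.
- **Many clusters.** Suppose the informative comparisons lie within one of $D$ clusters. A pairing can test each cluster at rate $1/D$, but independent samples test it at rate $1/D^2$. At margin $w$, Assumption 2 allows $D\approx w^{2-p}$, which gives the exponent $2p-2$.

Write $\beta=1-1/p$, and let $\Lambda$ and $H$ be polylogarithmic in $T$. Theorems 1 and 2 show that the worst-case regret exponent of independent D-TS is exactly
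$$1-\frac1q=\max\Big\{\frac23,\ \frac{3\beta-1}{2\beta}\Big\}.$$
This lies strictly between $\beta$ and $1$. Up to logarithms, a pool of size $T^{q/p-1}$ is necessary and sufficient to recover the exponent $\beta$ on all such classes. For $\beta=1/2$, this size is $\sqrt T$.

### 4.3 Further Improvement: Removing the Prior

Inequality (4) holds for every belief, so it also applies under other update rules. Start from the uniform belief, keep Steps 1–3, and replace Step 4 by the feel-good update
$$\nu_{t+1}(\theta)\ \propto\ \nu_t(\theta)\,\sqrt{\mathbb P_\theta(Y_t\mid a_t,b_t)}\ \exp\Big(\lambda\,\frac{g_\theta(a_t)+g_\theta(b_t)}2\Big).\tag{5}$$

**Theorem 3.** *Let Assumptions 1 and 2 hold. Put $H=\max\{1,\log|\Theta|\}$ and $\lambda=H/(2T\psi(H/T))$. With update (5), for every $\theta\in\Theta$ and every rule for choosing menus, $R_\theta(T)$ is at most four times the right-hand side of (3).*

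The proof is in Appendix D. Unlike Algorithm 1, this variant uses $\Lambda$, $p$ and $T$ to set $\lambda$.

## 5 Examples

We illustrate the scope of the results. All upper bounds in this section take $m\ge T$.

**Small menus.** Under Assumption 1, an arm of gap at most $\varepsilon$ among $K$ arms can be found with probability $3/4$ using $O(K/\varepsilon^2)$ comparisons [19]. Menus of size at most $K$ therefore give regret $\tilde O(\sqrt{KHT})$, the rate of [9].

**Structured rankings.** Suppose all margins between distinct arms have magnitude in $[\gamma,2\gamma]$. Suppose also that the top arm of any menu can be found with $Q\ge1$ noiseless comparisons. Repeating each comparison gives $p=2$ and $\Lambda=O(Q\log 2Q)$. The regret is then $\tilde O(\sqrt{QHT})$, whatever the size of the menus and the value of $\gamma$. Thus every comparison-based search algorithm yields a regret bound for TS.

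**Information ratios.** Assumption 2 enters the proofs only through Lemma 1. Suppose instead that for every menu and belief, some distribution $\pi$ on pairs has expected regret at most $(\Gamma\langle\pi,I_\nu\rangle)^{1/p}$, with $\Gamma\ge1$. For a $w$-contested belief on the menu $S(\nu)$, every pair has expected regret at least $w/2$. The conclusion of Lemma 1 then holds with $\Lambda=2^p\Gamma$. So D-TS($m$) matches, up to logarithms, every regret bound $(\Gamma H)^{1/p}T^{1-1/p}$ obtained from such a ratio, including one for information-directed sampling.

**An entropy factor is needed.** Take $h$ disjoint two-arm menus with independent uniform winners and margin of order $\sqrt{h/T}$. Show each menu $T/h$ times. Here $p=2$, $\Lambda=O(1)$, and the entropy is $h\log 2$. The usual two-point argument gives regret $\Omega(\sqrt{hT})$ for every algorithm.

**The triangle inequality is needed.** Let $\mathcal Z=\Theta=\{1,\dots,K\}$ and $\delta=K^{-2}$. Model $\theta$ ranks arm $\theta$ first and the other arms by index. All margins equal $\delta$, except that $\Delta_\theta(\theta,b)=1/4$ for $b>\theta$. Strong transitivity holds. The lowest-indexed arm of any menu has gap at most $\delta$, and the winner can be found with $O(K\delta^{-2}\log K)$ comparisons. Hence Assumption 2 holds with $p=3$ and $\Lambda=O(1)$.

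Now use the full menu and the uniform prior. Until arm $\theta$ is displayed, outcomes follow a law that does not depend on $\theta$. The joint law of $\theta$ and the history is therefore within total variation $2T/K$ of a product law. So the posterior is, in expectation, within $4T/K$ of uniform. Since $r(\nu)\ge(1-\max_\theta\nu(\theta))/8$, every pairing of Thompson samples has regret at least $T/10$ for $T\le K/100$.

## 6 Conclusions and Future Work

For transitive preferences satisfying the triangle inequality, two Thompson samples attain the optimal regret exponent of every class, up to logarithms and an entropy factor, provided they are paired well. Independent samples also learn every such class, with a worst-case loss in the exponent that we have determined exactly.

The results do not cover cyclic preferences, and they assume access to posterior samples and to the weights $I_\nu$. The $T^{2/3}$ lower bound uses changing menus, so the worst case on a single fixed menu remains open for $p<5/2$. It would also be useful to find a pairing with gap-dependent logarithmic regret for every class.

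# Appendices

## A Preliminary: Properties of $I_\nu$

**Lemma 5.** *For every pair $(a,b)$:*

*(a) $\operatorname{Var}_\nu\Delta_\theta(a,b)\le I_\nu(a,b)$.*

*(b) $I_\nu(a,b)\ge\nu(B)\,I_{\nu(\cdot\mid B)}(a,b)$ whenever $\nu(B)>0$.*

*(c) $I_\nu(a,b)$ is at most the mutual information between $\theta\sim\nu$ and the outcome of comparing $a$ with $b$.*

*Proof.* (a) Write $\phi_\theta=(\cos\omega,\sin\omega)$ and $\phi_{\theta'}=(\cos\omega',\sin\omega')$. Then
$$|\Delta_\theta-\Delta_{\theta'}|=|\sin(\omega-\omega')\sin(\omega+\omega')|\le\|\phi_\theta-\phi_{\theta'}\|.$$
Square this and average over independent $\theta,\theta'\sim\nu$.

(b) Use $I_\nu=\min_{v\in\mathbb R^2}\mathbb E_\nu\|\phi_\theta-v\|^2$, and restrict the expectation to $B$.

(c) Let $P_\theta$ be the law of the outcome, let $\bar P=\mathbb E_\nu P_\theta$, and let $v$ be the unit vector $\sqrt{\bar P}$. Applying Jensen's inequality twice, and then Cauchy–Schwarz,
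$$\mathbb E_\nu\,\mathrm{KL}(P_\theta\|\bar P)\ge-2\,\mathbb E_\nu\log\langle\phi_\theta,v\rangle\ge-2\log\|\mathbb E_\nu\phi_\theta\|=-\log(1-I_\nu)\ge I_\nu.\qquad∎$$

## B Regret Analysis: Upper Bound

### B.1 Proof of Lemma 1

The set $S=S(\nu)$ is a menu. It contains the winner of every model in the support of $\nu$, so restricting to $S$ does not change the gaps under these models. Take a procedure for $S$ that uses $n=n(w)$ comparisons, and let $\hat a$ be its output. Put $I^*=\max_{a,b\in S}I_\nu(a,b)$.

Define a reference law $\mathbb P_0$ under which the outcome probabilities of each pair are the squared coordinates of the unit vector $v=\mathbb E_\nu\phi_\theta/\|\mathbb E_\nu\phi_\theta\|$. Let $h_\theta(a,b)=1-\langle\phi_\theta(a,b),v(a,b)\rangle\ge0$. Then
$$\mathbb E_\nu h_\theta(a,b)=1-\sqrt{1-I_\nu(a,b)}\le I^*.$$

Fix $\theta$ and $\kappa=1/128$. Abort the procedure just before any comparison that would make the accumulated sum of $h_\theta$ exceed $\kappa$.

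Consider the laws of the possibly aborted transcript under $\mathbb P_\theta$ and $\mathbb P_0$. Their affinity $\sum\sqrt{\mathbb P_\theta\mathbb P_0}$ is at least $1-\kappa$. To see this, fix the internal randomness and use backward induction: with remaining budget $s$, the continuation has affinity at least $1-s$. The induction step, for a comparison of cost $h\le s$, is $(1-h)(1-s+h)\ge1-s$.

The total variation distance between these laws is therefore at most $\sqrt{2\kappa}=1/8$. It follows that
$$\tfrac14\ge\mathbb P_\theta(g_\theta(\hat a)\ge w)\ge\mathbb P_0(g_\theta(\hat a)\ge w)-\mathbb P_0\Big(\sum_{t\le n}h_\theta(a_t,b_t)>\kappa\Big)-\tfrac18.$$
Average over $\theta\sim\nu$. The law $\mathbb P_0$ of the full transcript does not depend on $\theta$. Since $\nu$ is contested, the first term on the right averages to at least $1/2$. By Markov's inequality, the second averages to at most $nI^*/\kappa$. Hence $nI^*\ge\kappa/8=1/1024$, and Assumption 2 completes the proof. ∎

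### B.2 Proof of Lemma 2

Write $\mu=\mu_\nu$, and define
$$\sigma_\theta(a)=\mathbb E_{b\sim\mu}\Delta_\theta(a,b),\qquad\bar\sigma(a)=\mathbb E_\nu\sigma_\theta(a),\qquad G_\theta=\mathbb E_{b\sim\mu}g_\theta(b).$$
Averaging (1) over $b$ gives
$$G_\theta-2g_\theta(a)\le\sigma_\theta(a)\le G_\theta.\tag{6}$$
For $\theta\sim\nu$, consider $X=\bar\sigma(x_\theta)$ and $G=G_\theta$. We have $G\in[0,\frac12]$ and $\mathbb EG=r$. By (6), $X\in[-\frac12,r]$. By antisymmetry, $\mathbb EX=0$.

**Step 1: an interval that often separates $X$ from $G$.** Form a grid from the points $0,r/4,r/2,3r/4,r$ and the points
$$r+(2^i-1)r/4,\qquad-(2^i-1)r/4\qquad(i\ge1).$$
A cell of this grid at distance $z$ from $[0,r]$ has length $z+r/4$. At most $4+2\log_2(1+2/r)\le2\ell$ cells lie inside $[-\frac12,\frac12]$.

Round $X$ up to a grid point $X'$, and round $G$ down to a grid point $G'$. Then
$$G-G'\le(G'-r)_++r/4,\qquad X'-X\le(-X')_++r/4.$$
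Because $X'\le r$ and $G'\ge0$, we also have $(G'-r)_++(-X')_+\le(G'-X')_+$. Consequently,
$$G-X\le2(G'-X')_++r/2,\qquad\text{so}\qquad\mathbb E(G'-X')_+\ge r/4.$$

Now $(G'-X')_+$ is the total length of the cells $[y,y+v]$ with $X\le y$ and $G\ge y+v$. Hence, for some cell, the set
$$B'=\{\theta:\bar\sigma(x_\theta)\le y,\ G_\theta\ge y+v\}$$
has mass $\alpha'=\nu(B')$ satisfying $\alpha'v\ge r/(8\ell)$.

**Step 2: removing arms with uncertain scores.** Let $\theta\in B'$, and let $a$ be the winner of any model in $B'$. By (6),
$$2g_\theta(a)\ge v-\big(\sigma_\theta(a)-\bar\sigma(a)\big).\tag{7}$$
Call $a$ *uncertain* if $\nu\{\theta:\sigma_\theta(a)-\bar\sigma(a)>v/2\}>\alpha'/8$. An uncertain arm has $\operatorname{Var}_\nu\sigma_\theta(a)\ge\alpha'v^2/32$. Jensen's inequality and Lemma 5(a) give $\mathbb E_{a\sim\mu}\operatorname{Var}_\nu\sigma_\theta(a)\le\eta(\nu)$.

If the uncertain arms have $\mu$-mass at least $\alpha'/2$, then $\eta(\nu)\ge(\alpha'v)^2/64$, which gives (a).

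Otherwise, let $B$ consist of the models in $B'$ whose winner is not uncertain, and put $w=v/4$. Then $\nu(B)\ge\alpha'/2$, so $\nu(B)w\ge r/(64\ell)$. By (7), the winner $a$ of any model in $B$ satisfies
$$\nu(g_\theta(a)<w\mid B)\le\frac{\alpha'/8}{\alpha'/2}=\frac14.$$
This gives (b). ∎

### B.3 Proof of Lemma 3

Write $\mu=\mu_\nu$, and note that $u\ge1024$. Let $k=2\lceil C_1u\log u\rceil$, where $C_1$ is a sufficiently large absolute constant. If $\eta(\nu)\ge W^2/k$, then $\pi=\mu\otimes\mu$ proves the lemma. We therefore assume $\eta(\nu)<W^2/k$.

Draw $\theta_1,\dots,\theta_k$ independently from $\nu$, with winners $x_1,\dots,x_k$. We define three events, each of probability at least $0.9$.

**Event 1: after a few deletions, all gaps are small.** Put $V=1000W$. Call $\theta$ *typical* if
$$\mu\{z:g_\theta(z)>V\}\le\tfrac14\qquad\text{and}\qquad\nu\{\theta':g_{\theta'}(x_\theta)>V\}\le\tfrac14.$$
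Each left-hand side has mean at most $r(\nu)/V\le0.001$. So a sample is atypical with probability at most $0.008$.

Say that an ordered pair $(\theta,\vartheta)$ *clashes* if both models are typical and $g_\theta(x_\vartheta)>4V$. Fix a clashing pair, and draw $z\sim\mu$ and $\theta'\sim\nu$. With probability at least $1/2$, both $g_\theta(z)\le V$ and $g_{\theta'}(x_\vartheta)\le V$. In that case (1) gives
$$\Delta_\theta(z,x_\vartheta)>2V,\qquad\Delta_{\theta'}(z,x_\vartheta)\le V.$$
For independent $\theta,\vartheta,\theta',z$, Lemma 5(a) bounds the mean squared difference of these two margins by $2\eta(\nu)$. Hence two independent samples clash with probability at most $4\eta(\nu)/V^2\le4\cdot10^{-6}/k$.

Delete every atypical index and the first index of every clash. The expected number of deletions is at most $0.009k$. Event 1 is that at most $0.1k$ indices are deleted. All remaining indices $l,i$ satisfy $g_{\theta_l}(x_i)\le4V$. By (1),
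$$|\Delta_{\theta_l}(x_i,x_j)|\le4V\quad\text{for all remaining }l,i,j.\tag{8}$$

**Event 2: the pool is contested.** This is the event that, for every $j$, at least $0.7k$ indices $l$ have $g_{\theta_l}(x_j)\ge w$. Given $\theta_j$, each other index has this property independently with probability at least $3/4$. Hoeffding's inequality and a union bound give probability at least $0.9$ when $C_1$ is large.

**Event 3: uninformative pairs remain uninformative in the pool.** Let $\Pi$ be the Euclidean projection onto the disc of radius $8V$ centered at $\phi^\circ=(1/\sqrt2,1/\sqrt2)$. For $i\ne j$, define
$$X_l^{ij}=\big\|\Pi\phi_{\theta_l}(x_i,x_j)-\Pi\,\mathbb E_\nu\phi_\theta(x_i,x_j)\big\|^2\in[0,K_0],\qquad K_0=256V^2.$$
Given $\theta_i$ and $\theta_j$, the variables with $l\notin\{i,j\}$ are independent. Their means are at most $I_\nu(x_i,x_j)$, since $\Pi$ is a contraction.

A variable $X\in[0,K_0]$ satisfies $\mathbb Ee^{X/K_0}\le e^{2\mathbb EX/K_0}$. By Chernoff's bound and a union bound, with probability at least $0.9$, every pair $i\ne j$ with $I_\nu(x_i,x_j)<J/4$ satisfies
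$$\sum_{l=1}^kX_l^{ij}\le\frac{kJ}2+K_0\big(2+\log(10k^2)\big)\le0.6\,kJ.\tag{9}$$
The last inequality holds for large $C_1$, because $K_0/J$ is an absolute constant times $u$. This is Event 3.

**The matching is large.** Suppose all three events hold, which has probability at least $0.7$. Take a maximal matching among the pairs $\{i,j\}$ with $I_\nu(x_i,x_j)\ge J/4$. We claim that it covers at least $0.1k$ indices.

If not, delete its indices in addition to those of Event 1. This leaves a set $U$ with $|U|\ge0.8k$. Let $\hat\nu$ be the empirical distribution of $(\theta_l)_{l\in U}$. By Event 2, each $x_j$ has gap at least $w$ for at least $0.5k$ indices of $U$. So $\hat\nu$ is $w$-contested.

By maximality, all distinct $i,j\in U$ have $I_\nu(x_i,x_j)<J/4$. Since $\|\phi_\theta-\phi^\circ\|\le2|\Delta_\theta|$, (8) shows that $\Pi$ fixes $\phi_{\theta_l}(x_i,x_j)$ for $l,i,j\in U$. A variance is at most the mean squared distance to any point. Thus (9) gives
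$$I_{\hat\nu}(x_i,x_j)\le\frac1{|U|}\sum_{l\in U}X_l^{ij}\le\frac34J.$$
Pairs of identical arms have zero information. This contradicts Lemma 1 for $\hat\nu$, and the claim follows.

Extending the matching to a perfect one shows that $\mathcal I_k(\nu)\ge0.7\cdot0.1\cdot J/4$. By (2), the law of the pair selected by D-TS($k$) has all the required properties. ∎

### B.4 Proof of Lemma 4

Let $f(a,b)=\pi(a,b)/(\mu_\nu(a)\mu_\nu(b))$ for $a,b\in S(\nu)$. Then $f\le m-1$, and $\mathbb E_{b\sim\mu_\nu}f(a,b)\le1$ for each $a$. Given the pool, mark each pair $\{i,j\}$ independently with probability $f(x_i,x_j)/(4(m-1))$. Keep a marked pair if it shares no index with another marked pair. The kept pairs form a matching.

Condition on $x_i$, on $x_j$, and on $\{i,j\}$ being marked. Each of the $2(m-2)$ adjacent pairs is then marked with probability at most $1/(4(m-1))$. So $\{i,j\}$ is kept with probability at least $1/2$. The expected weight of the kept pairs is therefore at least
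$$\binom m2\frac{\langle\pi,I_\nu\rangle}{8(m-1)}=\frac m{16}\langle\pi,I_\nu\rangle.$$
Weights are nonnegative, so the maximum-weight perfect matching weighs at least as much. Dividing by its $m/2$ pairs proves the lemma. ∎

### B.5 Proof of Inequality (4)

Let $r=r(\nu)$. We may assume $r\ge1/T$. Put $\ell=\log_2(10T)$ and $s=r/(64\ell)$.

We claim that there are a set $B$ of mass $\alpha=\nu(B)$, a number $w\le1/2$ with $\alpha w\ge s$, and a symmetric distribution $\pi$ with both marginals $\mu_B:=\mu_{\nu(\cdot\mid B)}$, such that
$$\pi\le k\,\mu_B\otimes\mu_B\ \text{ with }\ k=C\Lambda L^3w^{2-p},\qquad\langle\pi,I_{\nu(\cdot\mid B)}\rangle\ge\frac{c\,w^p}{\Lambda L}.\tag{10}$$

To prove the claim, choose $B_0$ to maximize $\nu(B_0)\,r(\nu(\cdot\mid B_0))$ among sets of positive mass. Write $\nu_0=\nu(\cdot\mid B_0)$ and $r_0=r(\nu_0)$. Then $\nu(B_0)r_0\ge r$, and in particular $r_0\ge1/T$. Apply Lemma 2 to $\nu_0$.

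- In case (a), take $B=B_0$, $w=r_0/(64\ell)$, and $\pi=\mu_B\otimes\mu_B$. Its information is at least $w^2\ge w^p$.
- In case (b), we obtain $B\subseteq B_0$ and $w$ with $\nu_0(B)w\ge r_0/(64\ell)$, so $\alpha w\ge s$. By the choice of $B_0$, we have $r(\nu(\cdot\mid B))\le r_0/\nu_0(B)\le64\ell w$. Apply Lemma 3 with $W=64\ell w$. Here $u\le C\Lambda L^2w^{2-p}$, and $\log u\le CL$ because $w\ge s\ge1/(64\ell T)$.

This proves (10).

Now let $\pi'=\alpha\min\{1,(m-1)\alpha/k\}\,\pi$. Since $\alpha\mu_B\le\mu_\nu$, the marginals of $\pi'$ are at most $\mu_\nu$, and $\pi'\le(m-1)\mu_\nu\otimes\mu_\nu$. Lemmas 4 and 5(b) give
$$\mathcal I_m(\nu)\ge c\min\Big\{\frac{\alpha^2w^p}{\Lambda L},\ \frac{m\,\alpha^3w^{2p-2}}{\Lambda^2L^4}\Big\}\ge c\min\Big\{\frac{s^p}{\Lambda L},\ \frac{m\,s^q}{\Lambda^2L^4}\Big\}.$$
The second step uses $\alpha,w\le1$, $p\ge2$, and $q=\max\{3,2p-2\}$. Solving for $s$ and substituting into $r=64\ell s$ proves (4). ∎

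## C Proof of Theorem 2

**The class.** Take integers $M,D\ge1$ and a margin $w\le1/4$, to be chosen below. Let $N=20MD$ and $\Theta=[M]\times[D]\times[N]$. The arms are the elements of $\Theta$ and one more arm, $0$. The menus are the nonempty subsets of the sets
$$A^{(i)}=\{0\}\cup\big(\{i\}\times[D]\times[N]\big),\qquad i\in[M].$$
A *cluster* is a set $\{i\}\times\{j\}\times[N]$.

The *default ranking* puts arm $0$ first and orders the other arms lexicographically. Model $\theta=(i,j,k)$ changes it in two ways. It moves arm $\theta$ to the very top, and it orders the rest of that arm's cluster as
$$k-1,\ k-2,\ \dots,\ 1,\ k+1,\ \dots,\ N.$$
The higher-ranked arm always wins with probability $\frac12+w$, so Assumption 1 holds. The prior is uniform, and the menus are i.i.d. uniform on $A^{(1)},\dots,A^{(M)}$.

**Identification.** Under every model, the ranking of each cluster is single-peaked in the last coordinate. The same holds for every subset of a cluster. Binary search on adjacent available arms therefore finds the best arm of each cluster with $\lceil\log_2N\rceil$ noiseless comparisons. At most $D$ more comparisons find the winner of the menu.

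Repeating each comparison and taking majorities gives $n(\varepsilon)\le CDw^{-2}\log^2N$. For $\varepsilon>w$, any arm will do. Hence Assumption 2 holds with $\Lambda=C\log^2N$, provided that
$$D\le2w^{2-p}.\tag{11}$$

**The posterior stays nearly uniform.** Let $\mathbb P_0$ be the law of the interaction when outcomes follow the default ranking with margin $w$. Let $\xi_t(\theta)$ be the log-likelihood ratio of model $\theta$ against $\mathbb P_0$ after $t$ rounds. Let $\tau$ be the first $t$ with $\max_\theta|\xi_t(\theta)|>1$. In every round $t\le\tau$,
$$e^{-2}/|\Theta|\le\nu_t(\theta)\le e^2/|\Theta|\qquad\text{for all }\theta.\tag{12}$$

On menu $A^{(i)}$, each arm $\theta\ne0$ has Thompson probability $\nu_t(\theta)$. For $\theta=(i,j,k)$, the value $\xi_t(\theta)$ changes only if the menu is $A^{(i)}$ and the pair either contains arm $\theta$ or lies inside its cluster. By (2) and (12), in a round $t\le\tau$ this has conditional probability at most
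$$\frac1M\Big[\frac{2e^2}{MDN}+\frac{m\,e^4}{(MD)^2}\Big]\le\rho:=\frac{60\,m}{M^3D^2}.$$

For a pair on which $\theta$ disagrees with the default, the increment of $\xi_t(\theta)$ is $\zeta=\pm\log\frac{1+2w}{1-2w}$. We have $|\zeta|\le5w$ and $|\mathbb E_0\zeta|\le10w^2$. For $1\le s\le1/(5w)$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives $\mathbb E_0e^{\pm s\zeta}\le1+35s^2w^2$. Iterating over rounds,
$$\mathbb E_0\exp\big(\pm s\,\xi_{T\wedge\tau}(\theta)\big)\le\exp(35s^2w^2\rho T).$$
Suppose that
$$s\ge\log(20|\Theta|),\qquad5sw\le1,\qquad2100\,s^2w^2mT\le M^3D^2.\tag{13}$$
Markov's inequality and a union bound then give $\mathbb P_0(\tau\le T)\le2|\Theta|e^{1-s}<1/2$.

The Bayesian law of the history has density $|\Theta|^{-1}\sum_\theta e^{\xi_T(\theta)}$ with respect to $\mathbb P_0$. This density is at least $1/e$ on $\{\tau>T\}$. Thus $\tau>T$ has probability at least $1/(2e)$ under the Bayesian law.

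**Regret.** In a round $t\le\tau$ with menu $A^{(i)}$, (12) and $|\Theta|\ge20$ give
$$r(\nu_t)\ge w\sum_{\theta\in A^{(i)}\setminus\{0\}}\nu_t(\theta)\big(1-\nu_t(\theta)\big)\ge\frac w{2e^2M}.$$
Therefore $R(T)\ge wT/(4e^3M)$.

**Parameters.** Let $s=10\log T$.

- For $q'=3$, take $D=1$, $w=1/(5s)$, and $M=\lceil(84mT)^{1/3}\rceil$.
- For $q'=2p-2$, take $M=1$, $w=(2100s^2mT)^{-1/q'}$, and $D=\lceil w^{2-p}\rceil$.

For large $T$, both choices have $M,D\le T^2$ and satisfy (11) and (13). They give $\Lambda\le C\log^2T$, $H=\log|\Theta|\le C\log T$, and $w/M\ge c\,(mT)^{-1/q'}/\log T$. The second choice has $M=1$, so its menu is fixed. ∎

## D Proof of Theorem 3

Let $\theta^*$ be the true model. Put $z_0=H/T$ and $\psi_0=\psi(z_0)$, so that $\lambda=z_0/(2\psi_0)$. We must show that $R_{\theta^*}(T)\le4T\psi_0$. This is trivial if $z_0>1$. Otherwise $\psi_0\ge\sqrt{z_0}$, and hence $\lambda\le\min\{1,\psi_0\}$.

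Condition on the history, the menu, and the pair in round $t$. Write $\bar g_\theta=(g_\theta(a_t)+g_\theta(b_t))/2\in[0,\frac12]$, and let $P_\theta$ be the law of the outcome. By (5),
$$\log\frac{\nu_{t+1}(\theta^*)}{\nu_t(\theta^*)}=\lambda\bar g_{\theta^*}-\log Z_t,\qquad Z_t=\mathbb E_{\theta\sim\nu_t}\Bigg[\sqrt{\frac{P_\theta(Y_t)}{P_{\theta^*}(Y_t)}}\ e^{\lambda\bar g_\theta}\Bigg].$$
Averaging over $Y_t\sim P_{\theta^*}$ gives
$$\begin{aligned}
\mathbb EZ_t&=\mathbb E_{\nu_t}\big[\langle\phi_\theta,\phi_{\theta^*}\rangle\,e^{\lambda\bar g_\theta}\big]\\
&\le\|\mathbb E_{\nu_t}\phi_\theta\|+\mathbb E_{\nu_t}\big[e^{\lambda\bar g_\theta}-1\big]\\
&\le1-\tfrac12I_{\nu_t}(a_t,b_t)+\lambda\,\mathbb E_{\nu_t}\bar g_\theta+\tfrac14\lambda^2.
\end{aligned}$$

Use $\log Z_t\le Z_t-1$, average over the pair using (2), and sum over $t$. Since $\log(\nu_{T+1}(\theta^*)/\nu_1(\theta^*))\le H$, we obtain
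$$\lambda R_{\theta^*}(T)\le H+\mathbb E\sum_{t=1}^T\Big(\lambda\,r(\nu_t)-\tfrac12\mathcal I_m(\nu_t)\Big)+\tfrac14\lambda^2T.$$
The function $\psi$ is nonnegative, increasing and concave, so $\psi(z)\le\psi_0(1+z/z_0)$ for all $z\ge0$. By (4) and the choice of $\lambda$, every summand is at most $\lambda\psi_0$. Therefore
$$R_{\theta^*}(T)\le\frac H\lambda+T\psi_0+\frac{\lambda T}4\le4T\psi_0.\qquad∎$$
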